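\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cstar}{\mathcal C_*}
\newcommand{\Czero}{\mathcal C_0}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Size--Sample Separation\\
for Estimating a Transition Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Cai and Li on locating the
zero-temperature transition of an unknown lattice Hamiltonian from
Gibbs states of finite cubes. Let the error be $\eps$ and the inverse
temperature $512/\eps$. Cubes of side at most $1/(16\eps)$ force
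$\frac45e^{128/\eps}$ copies in worst-case expectation, whatever the
measurements. With sides up to $512/\eps$, single-site measurements on
$O(\log^2(1/\eps))$ copies suffice, and these copies contain
$O(\eps^{-3})$ spins in all. The exponent $128$ improves the original
$52$. The proof also works when the surface field is removed, a case
that Cai and Li left open.

The hard instances are independent one-dimensional chains. A union
bound over intervals shows that their Gibbs states almost coincide, and
one hidden coin per query accounts for adaptivity and quantum memory.
The learner is analyzed by using copies of a small Gibbs state as a
trial state in a large cube.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
A transition point belongs to an infinite system, but it has to be
estimated from finite ones. Cai and Li~\cite[Theorem~3.1]{CaiLi} showed
that a constant factor in the available side length can decide whether
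the estimate takes exponentially or polylogarithmically many copies.
Their proof counts the excitations of a three-dimensional ferromagnet
and differentiates a quantum free energy. We prove the same theorem
without either step.

\subsection{The learning problem}
An unknown nearest-neighbour interaction acts on three-level spins in
the cubic lattice. As a known field $\phi$ crosses an unknown value
$\theta$, the limiting ground-state order parameter jumps from at most
$1/4$ to at least $3/4$. The learner repeatedly names a field and a side
length $L$, and each time receives the Gibbs state of that cube at
inverse temperature $\beta$. It may process these states by any quantum
procedure. It must find $\theta$ to within $\eps$ with probability
$9/10$. Section~\ref{sec:problem} has the definitions.

\subsection{Results and their significance}
Let $\mathsf N^*_\beta(\eps;R)$ denote the optimal worst-case expected
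number of copies when all sides are at most $R$. For $0<\eps\le1/16$ and
finite $\beta\ge64/\eps$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:separation}
 \mathsf N^*_\beta\!\left(\eps;\frac1{16\eps}\right)\ge\frac45e^{\beta/4},
 \qquad
 \mathsf N^*_\beta\!\left(\eps;\frac{512}\eps\right)
 =O\!\left(\log^2\frac1\eps\right).
\end{equation}
The case $\beta=512/\eps$ contains every assertion
of~\cite[Theorem~3.1]{CaiLi}, including those on spins, measurements and
running time. The optimal spin count $\Theta(\eps^{-3})$ follows for all
$\beta\ge64/\eps$ and for ground states (Corollary~\ref{cor:spins}).

The models of~\cite{CaiLi} carry a surface field, and the original lower
bound depends on it. The authors ask what happens with zero surface
field or with periodic boundaries~\cite[Section~9]{CaiLi}. Our proof
shows that \eqref{eq:separation} holds unchanged with zero surface field.

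\subsection{Technical overview}
\paragraph{Independent chains.}
We keep an idea of Cai and Li: a level $C$, which the field does not
distinguish from $B$, shifts the transition but is almost never seen in
small cubes. They suppress $C$ by a ferromagnetic coupling and the
surface field. Bounding its probability then takes an isoperimetric
inequality, a spanning-forest sum and a count of edge
boundaries~\cite[Lemmas~4.1 and~5.2]{CaiLi}. We couple only pairs of $C$
spins, and only in one direction. A run of $C$ spins costs $1/2$ to
start and regains $O(\eps)$ for each further site. Every run in a small
cube is therefore expensive, and there are at most $L^4$ places for one.

\paragraph{A hidden coin.}
Under both hard instances, each small Gibbs state has the form
$(1-p)\sigma+p\tau$ with the same $\sigma$ and $p=e^{-\beta/4}$. Cai and
Li observe such a decomposition for their pair, convert it to a trace
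distance, and run a hybrid argument with a limit over stopping
horizons~\cite[Lemma~5.3]{CaiLi}. We read the decomposition as a coin
toss. The learner receives the same states under both instances until a
coin of bias $p$ comes up, so a second union bound finishes the proof.

\paragraph{A trial state.}
The learner needs the order parameter of a finite Gibbs state to reveal
the sign of $\phi-\theta$. The route in~\cite[Section~5.1 and
Appendix~B]{CaiLi} constructs the limiting energy density, integrates
its supergradients, and proves concavity of the free energy by a
noncommutative second-derivative formula. We tile a large cube with
copies of the Gibbs state and compare this product with the ground state
at another field. One inequality gives the bound. The search that
follows is that of Cai and Li, with different constants.

\subsection{Related work}
The problem and the separation are due to Cai and Li~\cite{CaiLi}, and
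theirs is the only earlier proof we know. Anshu, Arunachalam, Kuwahara
and Soleimanifar~\cite{AAKS} learn the coefficients of a Hamiltonian
from Gibbs copies; Haah, Kothari and Tang~\cite{HKT} derive lower bounds
for that task from rarely occupied levels. Bausch, Cubitt, Lucia,
Perez-Garcia and Wolf~\cite[Main results~1--2]{Bausch} construct ground
states that change at a threshold size. They remark that such a change
is easy to arrange when couplings of very different magnitudes are
allowed. Our example is of this easy kind.

The tools we use are classical. Charging a run for nucleation and
rewarding its growth is the helix--coil model of Zimm and
Bragg~\cite{ZimmBragg}; our edge term appears in its spin formulation by
Badasyan et al.~\cite[Eq.~(3)]{Badasyan}. Bounding the probability of a
defect by erasing it is the argument of Peierls~\cite{Peierls}. The coin
is the standard coupling through a common component, analyzed in the
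``identical until bad'' manner of Bellare and Rogaway~\cite{BR}. Kaplan,
Horsch and von der Linden~\cite{KHL} bound an order parameter by testing
a low-energy state at a different field, and Lemma~\ref{lem:order}
adapts their argument. Block tiling is used for energy densities by
Aharonov and Irani~\cite{AI} and in~\cite{CaiLi}. The only result we
quote without proof is Hoeffding's inequality.

\section{The Estimation Problem}
\label{sec:problem}
This section restates the setting of~\cite[Section~2]{CaiLi}, with its
numerical parameters filled in.

\subsection{Interactions and the phase promise}
Each site of $\Lambda_L=\{1,\dots,L\}^3$ carries $\mathbb C^3$, with
basis $A,B,C$. Put $P=\operatorname{diag}(0,1,1)$ and
$M_L=\sum_{x\in\Lambda_L}P_x$. An instance $u$ consists of a one-site
term $h_0$ and two-site terms $h_1,h_2,h_3$, one for each coordinate
direction $e_i$. They are Hermitian, with algebraic entries and norm at
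most $1$. For $\phi\in[0,1]$ let
\begin{equation}\label{eq:hamiltonian}
 H_{u,L}(\phi)=\sum_{x\in\Lambda_L}(h_0)_x
 +\sum_{i=1}^3\sum_{x,x+e_i\in\Lambda_L}(h_i)_{x,x+e_i}
 -\phi M_L+B_L .
\end{equation}
The surface field is
$B_L=\frac1{16}\sum_xn_{\rm ext}(x)|C\rangle\langle C|_x$, where
$n_{\rm ext}(x)$ is the number of lattice neighbours of $x$ outside
$\Lambda_L$. It satisfies $0\le B_L\le\frac38L^2$.

Write $\rho^\beta_{u,L}(\phi)$ for the state proportional to
$\exp[-\beta H_{u,L}(\phi)]$. For $\beta=\infty$ it is the maximally
mixed state on the ground space, and we read $1/\beta=e^{-\beta/4}=0$.
The order parameter is
$m^\beta_{u,L}(\phi)=L^{-3}\tr[\rho^\beta_{u,L}(\phi)M_L]$.

\begin{definition}[The classes $\Cstar$ and $\Czero$]
An instance $u$ lies in $\Cstar$ if, for some $\theta_u\in[1/4,3/4]$,
the limit $m_u(\phi)=\lim_{L\to\infty}m^\infty_{u,L}(\phi)$ exists
whenever $\phi\ne\theta_u$, and
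\begin{equation}\label{eq:promise}
 m_u(\phi)\le\tfrac14\quad\text{for }\phi<\theta_u,
 \qquad
 m_u(\phi)\ge\tfrac34\quad\text{for }\phi>\theta_u .
\end{equation}
The class $\Czero$ is defined in the same way with $B_L=0$.
\end{definition}
From now on, fix either class. Every statement and proof applies to both.

\subsection{Access to the states}
The accuracy $\eps$ is rational, the inverse temperature $\beta$ is
rational or infinite, and both are known. A query is a classical pair
$(\phi,L)$ with $\phi$ dyadic. Its answer is a new copy of
$\rho^\beta_{u,L}(\phi)$. Between queries an algorithm may apply any
instance-independent quantum instrument to everything it holds, and use
the outcomes to choose the next query or to stop. We call the algorithm
an \emph{$\eps$-learner} if, for every $u$ in the class, it stops almost
surely with a rational $\widehat\theta\in[1/4,3/4]$ and
\[
 \Pr\nolimits_u\{|\widehat\theta-\theta_u|>\eps\}\le\tfrac1{10}.
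\]
Let $N$ be the number of queries, $L_{\max}$ the largest side requested
(zero if $N=0$), and $V$ the sum of $L^3$ over all queries.

\section{System Size and Sample Complexity}
\label{sec:main}
Throughout, $0<\eps\le1/16$ and $R=\lfloor1/(16\eps)\rfloor$. Implied
constants are absolute.

\begin{theorem}[Separation of two size caps]\label{thm:main}
Let $64/\eps\le\beta<\infty$.
\begin{enumerate}
\item Every $\eps$-learner restricted to $L\le R$ has
$\sup_u\E_u[N]\ge\frac45e^{\beta/4}$.
\item Some $\eps$-learner has $L_{\max}\le512/\eps$,
$N=O(\log^2(1/\eps))$ and $V=O(\eps^{-3})$ on every run. It measures one
site of each copy, and its classical running time is polynomial in the
bit length of $\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first part is Theorem~\ref{thm:lower} with
$\Pr_u\{L_{\max}>R\}=0$. The second is Theorem~\ref{thm:upper}.
\end{proof}

Taking $\Cstar$ and $\beta=512/\eps$ gives~\cite[Theorem~3.1]{CaiLi},
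with size constant $512$ and with $e^{128/\eps}$ in place of
$e^{52/\eps}$. The same two theorems determine the cost in spins when
there is no cap.

\begin{corollary}[Total spin count]\label{cor:spins}
Uniformly in $64/\eps\le\beta\le\infty$, the infimum of $\sup_u\E_u[V]$
over $\eps$-learners is $\Theta(\eps^{-3})$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. In
Theorem~\ref{thm:lower}, use $N\le V$ and $e^{-\beta/4}\le\eps^3$. A
cube of side greater than $R$ has more than $(16\eps)^{-3}$ spins, so
$\Pr_u\{L_{\max}>R\}\le(16\eps)^3\E_u[V]$. Hence
$\frac45\le(1+16^3)\eps^3\E_u[V]$.
\end{proof}

\section{A Chain Construction}
\label{sec:lower}
We exhibit two instances whose transition points are $3\eps$ apart and
whose small Gibbs states share all but $e^{-\beta/4}$ of their weight.

\subsection{A common component of the small states}
For rational $r\in[0,1/4]$, let $u_r$ be the instance
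\begin{equation}\label{eq:chains}
 h_0=\operatorname{diag}(0,\tfrac12,1),\qquad
 h_1=-(\tfrac12+r)\,|CC\rangle\langle CC|,\qquad h_2=h_3=0 .
\end{equation}
All terms have norm at most $1$, and the Hamiltonian is diagonal in the
configurations $s\in\{A,B,C\}^{\Lambda_L}$. A \emph{segment} is a
nonempty set of consecutive sites in direction $e_1$. A \emph{run} of
$s$ is a maximal segment on which $s$ equals $C$. Let
$\mu(s)=\langle s|M_L|s\rangle$ count the sites not in state $A$, and
put $b(s)=\langle s|B_L|s\rangle\ge0$.

A run of length $\ell$ has on-site energy $\ell/2$ more than $\ell$
spins in state $B$, and it contains $\ell-1$ edges of energy
$-(\frac12+r)$. The energy of $s$ is therefore
\begin{equation}\label{eq:energy}
 E(s)=(\tfrac12-\phi)\mu(s)
 +\sum_{\text{runs }T}\Bigl(\tfrac12-r(|T|-1)\Bigr)+b(s).
\end{equation}

\begin{lemma}[Transition point of the chains]\label{lem:transition}
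The instance $u_r$ satisfies \eqref{eq:promise} with transition point
$\theta=\frac12-r$.
\end{lemma}
\begin{proof}
The runs cover at most $\mu(s)$ sites, so \eqref{eq:energy} gives
$E(s)\ge(\theta-\phi)\mu(s)$. If $\phi<\theta$, the all-$A$
configuration has energy zero and is the only ground state. Thus
$m_{u_r}(\phi)=0$. If $\phi>\theta$, use the all-$C$ configuration. It
has $L^2$ runs and energy at most $(\theta-\phi)L^3+2L^2$. Every ground
configuration therefore has $\mu(s)\ge L^3-2L^2/(\phi-\theta)$, and
$m_{u_r}(\phi)=1$.
\end{proof}

The hard instances are $u_0$ and $u_{3\eps}$.

\begin{lemma}[Common component]\label{lem:common}
Let $64/\eps\le\beta\le\infty$ and $p=e^{-\beta/4}$. For each $\phi$ and
each $L\le R$ there are states $\sigma$ and $\tau_u$, with $\sigma$
independent of $u$, such that
\begin{equation}\label{eq:mixture}
 \rho^\beta_{u,L}(\phi)=(1-p)\sigma+p\,\tau_u,
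 \qquad u\in\{u_0,u_{3\eps}\}.
\end{equation}
\end{lemma}
\begin{proof}
In both instances $rL\le3/16$. Fix a segment $T$. Given a configuration
in which $T$ is a run, overwrite $T$ with $B$. This leaves $\mu$ and the
other runs unchanged and does not increase $b$. By \eqref{eq:energy},
the energy falls by at least $\frac12-rL\ge\frac5{16}$. For fixed $T$
the map is injective, so $T$ is a run with Gibbs probability at most
$e^{-5\beta/16}$. (For $\beta=\infty$ the probability is zero, since a
ground configuration cannot be improved.)

A segment is determined by its first site and its length, so there are
at most $L^4\le e^{4L}\le e^{\beta/16}$ segments. The probability that
$C$ occurs anywhere is thus at most $p$. Let $\sigma$ be the Gibbs
distribution conditioned on the absence of $C$. It is the same for both
instances, because \eqref{eq:energy} does not involve $r$ when there are
no runs. The operator $\rho^\beta_{u,L}(\phi)-(1-p)\sigma$ is positive
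semidefinite with trace $p$, which is \eqref{eq:mixture}.
\end{proof}

\subsection{Adaptive learners}
\begin{theorem}[Many copies or one large copy]\label{thm:lower}
Let $64/\eps\le\beta\le\infty$. For each $u\in\{u_0,u_{3\eps}\}$, every
$\eps$-learner satisfies
\begin{equation}\label{eq:lower}
 e^{-\beta/4}\,\E_u[N]+\Pr\nolimits_u\{L_{\max}>R\}\ge\tfrac45 ,
\end{equation}
where the first term is omitted if $\beta=\infty$.
\end{theorem}
\begin{proof}
Let $X_1,X_2,\dots$ be independent bits, hidden from the learner, each
equal to $1$ with probability $p=e^{-\beta/4}$. If the $t$th query has
$L\le R$, take its decomposition \eqref{eq:mixture} and answer with
$\sigma$ when $X_t=0$ and with $\tau_u$ when $X_t=1$. Answer larger
queries as usual. Each query still receives a new copy of the correct
state, so the learner's statistics are unchanged.

Let $G$ be the event that $L_{\max}\le R$ and $X_1=\dots=X_N=0$. Whether
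$N\ge t$ is decided before $X_t$ is used. Hence
\[
 \Pr\nolimits_u\{X_t=1\text{ for some }t\le N\}
 \le\sum_{t\ge1}p\Pr\nolimits_u\{N\ge t\}=p\,\E_u[N],
\]
and $\Pr_u(G^c)$ is at most the left side of \eqref{eq:lower}.

Let $v$ be the other instance, and let $S$ be the event
$|\widehat\theta-\theta_u|\le\eps$. Given $X_1=\dots=X_n=0$, any of the
first $n$ queries that has $L\le R$ receives the same state under $u$
and $v$. The learner applies the same instruments to these states, so
$S\cap G\cap\{N=n\}$ has the same probability under both. Summing over
$n$ gives $\Pr_u(S\cap G)=\Pr_v(S\cap G)$. By
Lemma~\ref{lem:transition}, $|\theta_u-\theta_v|=3\eps$, so $S$ is an
error under $v$. Therefore
\[
 \tfrac9{10}\le\Pr\nolimits_u(S)
 \le\Pr\nolimits_v(S\cap G)+\Pr\nolimits_u(G^c)
 \le\tfrac1{10}+\Pr\nolimits_u(G^c).\qedhere
\]
\end{proof}

\section{Learning from Larger Cubes}
\label{sec:upper}
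Now $u$ is an arbitrary instance of the class; its terms need not
commute. We drop the subscript $u$.

\subsection{The order parameter of a finite Gibbs state}
We first recall why a Gibbs state has low energy. Let a Hamiltonian have
eigenvalues $E_1\le\dots\le E_D$, and let $\beta$ be finite. Its Gibbs
weights obey $p_j\le e^{-\beta(E_j-E_1)}$, so
\begin{equation}\label{eq:entropy}
 \sum_jp_j(E_j-E_1)\le\frac1\beta\sum_jp_j\log\frac1{p_j}
 \le\frac{\log D}\beta .
\end{equation}
For $\beta=\infty$ the left side is zero.

\begin{lemma}[Finite-size comparison]\label{lem:order}
Let $L\ge1$, $0<\beta\le\infty$ and $\eta=8/L+2/\beta$. Then
\[
 m^\beta_L(\phi)\le\frac14+\frac\eta{\theta-\phi}\quad\text{if }\phi<\theta,
 \qquad
 m^\beta_L(\phi)\ge\frac34-\frac\eta{\phi-\theta}\quad\text{if }\phi>\theta .
\]
\end{lemma}
\begin{proof}
Take $\psi$ strictly between $\phi$ and $\theta$, and let $n$ be a
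multiple of $L$. Divide $\Lambda_n$ into $(n/L)^3$ blocks of side $L$,
and let $\widetilde H$ be the sum of one copy of $H_L(\phi)$ on each
block. Then
\[
 H_n(\psi)=\widetilde H+W-(\psi-\phi)M_n ,
\]
where $W$ is the sum of the edge terms between blocks, plus $B_n$, minus
the surface fields of the blocks. Fewer than $3n^3/L$ edges join
different blocks, so
$\|W\|\le(3+\frac38+\frac38)n^3/L\le4n^3/L$.

The Gibbs state $\widetilde\rho$ of $\widetilde H$ is the product of one
copy of $\rho^\beta_L(\phi)$ per block. Put
$\Delta=\widetilde\rho-\rho^\infty_n(\psi)$. By \eqref{eq:entropy} with
$D=3^{n^3}$, the $\widetilde H$-energy of $\widetilde\rho$ exceeds that
of any state by at most $2n^3/\beta$. Since $\rho^\infty_n(\psi)$
minimizes the energy of $H_n(\psi)$,
\begin{align*}
 0\le\tr[\Delta H_n(\psi)]
 &=\tr[\Delta\widetilde H]+\tr[\Delta W]-(\psi-\phi)\tr[\Delta M_n]\\
 &\le n^3\left[\frac2\beta+\frac8L
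   -(\psi-\phi)\bigl(m^\beta_L(\phi)-m^\infty_n(\psi)\bigr)\right].
\end{align*}
Letting $n\to\infty$ gives
$(\psi-\phi)\bigl(m^\beta_L(\phi)-m(\psi)\bigr)\le\eta$. Divide by
$|\psi-\phi|$, bound $m(\psi)$ by \eqref{eq:promise}, and let
$\psi\to\theta$.
\end{proof}

\subsection{Search by single-site measurements}
Measuring $P$ at a uniformly random site of $\rho^\beta_L(\phi)$ yields
a bit with mean $m^\beta_L(\phi)$. We feed these bits to the search
of~\cite[Section~3.1 and Theorem~5.1]{CaiLi}, which spends more copies
in the early rounds, where cubes are small. We use Hoeffding's
inequality~\cite[Theorem~1]{Hoeffding}: for $t>0$, the average of $n$
independent bits exceeds its expectation by $t$ or more with probability
at most $e^{-2nt^2}$, and likewise for falling short by $t$ or more.

\begin{theorem}[A learner with large cubes]\label{thm:upper}
For $64/\eps\le\beta\le\infty$, there is an $\eps$-learner with the
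properties in Theorem~\ref{thm:main}(2).
\end{theorem}
\begin{proof}
Put $w_k=\frac14(\frac34)^k$, and let $K=O(\log(1/\eps))$ be the first
index with $w_K\le\eps$. Let $L_k$ be the least power of two that is at
least $256/w_k$. Start at $\phi_0=1/2$. In round $k=0,\dots,K-1$, obtain
one bit from each of $96(K-k)$ queries $(\phi_k,L_k)$, and set
\[
 \phi_{k+1}=
 \begin{cases}
 \phi_k-w_k/4,&\text{if at least half of the bits are }1,\\
 \phi_k+w_k/4,&\text{otherwise.}
 \end{cases}
\]
Output $\phi_K$. The steps are dyadic and have total length less than
$1/4$, so every $\phi_k$ is a dyadic point of $[1/4,3/4]$.

We track the condition $|\phi_k-\theta|\le w_k$, which holds for $k=0$.
Fix a history on which it holds at round $k<K$. If
$|\phi_k-\theta|\le w_k/2$, a step in either direction preserves it.
Otherwise a step towards $\theta$ preserves it. In this second case,
$w_k>\eps$ gives
\[
 \frac8{L_k}+\frac2\beta\le\frac{w_k}{32}+\frac\eps{32}
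 \le\frac{w_k}{16}\le\frac{|\phi_k-\theta|}8 .
\]
By Lemma~\ref{lem:order}, the bits have mean at most $3/8$ if
$\phi_k<\theta$ and at least $5/8$ if $\phi_k>\theta$. Hoeffding's
inequality with $t=1/8$ bounds the probability of stepping away from
$\theta$ by $e^{-3(K-k)}$. Thus $|\phi_K-\theta|\le w_K\le\eps$ except
with probability at most $\sum_{j\ge1}e^{-3j}<1/10$.

The number of copies is $48K(K+1)$. For $1\le j\le K$ we have
$w_{K-j}>\eps(\frac43)^{j-1}$, and so
$L_{K-j}<(512/\eps)(\frac34)^{j-1}$. This gives the size cap and
\[
 V\le96\left(\frac{512}\eps\right)^3
   \sum_{j\ge1}j\left(\frac{27}{64}\right)^{j-1}=O(\eps^{-3}).
\]
A random site takes $3\log_2L_k$ fair bits. The other classical work is
$O(K)$ comparisons with $\eps$ and $O(K^2)$ operations on $O(K)$-bit
numbers. The time is therefore polynomial in the bit length of $\eps$.
\end{proof}

\section{Discussion}
\label{sec:discussion}
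The scale $1/\eps$ in Theorem~\ref{thm:main} is already present in one
dimension: it is the length at which a gain of order $\eps$ per site
repays a fixed nucleation cost. The bulk terms \eqref{eq:chains} charge
this cost even to a run that spans the whole cube. That is why no
surface field is needed.

Our hard pair uses the freedom, present in the definition of $\Cstar$,
to choose $h_1,h_2,h_3$ separately. The ferromagnet of~\cite{CaiLi}
shows in addition that the lower bound on $\Cstar$ can be witnessed by
isotropic interactions. We have not revisited the separate rate
$\Theta_\beta(\eps^{-2})$ at fixed
temperature~\cite[Sections~6--7]{CaiLi}. Our argument also leaves
periodic boundaries open, since a ring filled with $C$ has no ends and
pays no nucleation cost.

\end{document}
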